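\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\K}{{\bf K}}
\newcommand{\KD}{{\bf K_D}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\Ser}{{\mathbb S}}
\newcommand{\sect}[1]{\bigskip\bigskip\centerline{\sc #1}\nopagebreak\bigskip}
\newcommand{\subsect}[1]{\medskip\noindent{\it #1}\par\nopagebreak\smallskip}
\newcommand{\pf}{{\it Proof.}\hspace{3mm}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}
{\large\bf The Continued Fraction Operator is an Isometry\\[1mm]
A Proof without Convergents}\\[6mm]
Claude. Autonomous unpublished manuscript
\end{center}

\vspace*{6mm}

{\bf Abstract} ---
Writing out the partial denominators of a formal power series symbol by symbol
defines an operator $\K$ on sequences. Vielhaber proved that $\K$ is an
isometry over every finite field. We prove this by one short induction, valid
over any field and for finite and infinite expansions alike. Removing a common
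first partial denominator of degree $d$ moves the first difference of two
inputs $2d$ places to the left, and it does the same to the outputs. The proof
uses no convergents, no approximation theorem and no limit.

Over a finite field it follows that $\K$ is bijective and preserves the uniform
measure. We also recall how the Law of the Iterated Logarithm for the jump
complexity then reduces to the one for Bernoulli trials.

\medskip
{\it Index terms} --- Continued fraction, formal power series, isometry,
linear complexity, jump complexity

\sect{I. Introduction}

Let $\F$ be a field; in the applications to stream ciphers it is the finite
field $\F_q$. We work in the field $\F((x^{-1}))$ of formal Laurent series.
The {\it degree} $|f|$ of a series $f\neq0$ is the largest exponent of $x$ that
occurs in $f$, and $|0|=-\infty$. We need two rules:
$$|fg|=|f|+|g|,\qquad\qquad
|f|\neq|g|\ \Longrightarrow\ |f\pm g|=\max\{|f|,|g|\}.$$

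Let $\Ser$ be the additive group of series of negative degree, including $0$.
Throughout, a sequence $a=(a_1,a_2,\dots)\in\F^\infty$ is identified with its
generating function $\sum_{i\geq1}a_ix^{-i}\in\Ser$. Thus $|a-b|=-n$ says that
$a$ and $b$ first differ at position $n$. A map $H\colon\Ser\to\Ser$ is an
{\it isometry} if $|H(f)-H(g)|=|f-g|$ for all $f,g\in\Ser$.

The fundamental result of Vielhaber's paper \cite[Th.~6]{V} is that the
continued fraction operator $\K$ is an isometry on $\F_q^\infty$. Its results
on the linear and jump complexity of random sequences rest on this fact. Our
purpose is to give a simpler proof of it. The second isometry of \cite{V},
which concerns $2$--adic complexity, is a separate matter and is not treated
here.

The paper is arranged as follows. Section II defines $\K$, proves the theorem
from the definition and the two rules above, and compares the proof with
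earlier work. Section III draws consequences for finite fields.

\sect{II. The Isometry $\K$}

Parts A and B set up the operator of \cite{V}, and part C contains the proof.

\subsect{A.\ Partial Denominators}

Every Laurent series is, in exactly one way, the sum of a polynomial and an
element of $\Ser$. For $f\in\Ser\setminus\{0\}$ with $|f|=-d$ we may therefore
write
\begin{equation}\label{step}
\frac1f=A+f',\qquad A\in\F[x],\quad |A|=d\geq1,\quad f'\in\Ser .
\end{equation}
The polynomial $A$ is the first {\it partial denominator} $A_1$ of $f$. The
later ones $A_2,A_3,\dots$ are found by repeating this step on $f'$, and the
process stops if the remainder becomes $0$. The series $0$ has no partial
denominators.

\subsect{B.\ The Operator $\K$ and its Recursion}

A polynomial $A=c_dx^d+\dots+c_0$ of degree $d\geq1$ is encoded by the word
$$\pi(A)=0^{d-1}c_dc_{d-1}\dots c_0$$
of length $2d$. The {\it continued fraction operator} $\K\colon\Ser\to\Ser$
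concatenates these words,
$$\K(f)=\pi(A_1)\,\pi(A_2)\,\pi(A_3)\dots,$$
and appends $0^\infty$ if there are only finitely many. In particular,
$\K(0)=0$.

For $f\neq0$ as in (\ref{step}), the sequence $\K(f)$ is $\pi(A)$ followed by
$\K(f')$. In $\pi(A)$ the coefficient $c_j$ stands at position $2d-j$, so in
terms of series
\begin{equation}\label{rec}
\K(f)=x^{-2d}\bigl(A+\K(f')\bigr).
\end{equation}
The bracket has degree $d$. Hence
\begin{equation}\label{deg}
|\K(f)|=|f|\qquad\mbox{for all }f\in\Ser .
\end{equation}

\subsect{C.\ $\K$ Preserves Distance}

{\it Theorem $1$}\ \
{\it Over every field $\F$, and for all $f,g\in\Ser$,
$$|\K(f)-\K(g)|=|f-g|.$$}

\pf
We may assume $f\neq g$, and we use strong induction on $n=-|f-g|\geq1$.
If $|f|\neq|g|$, both sides equal $\max\{|f|,|g|\}$ by (\ref{deg}).
Otherwise let $|f|=|g|=-d$, and write $1/f=A+f'$ and $1/g=B+g'$ as in
(\ref{step}). From $f-g=-fg\,(1/f-1/g)$ and from (\ref{rec}) we get
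\begin{align*}
f-g&=-fg\,\bigl[(A-B)+(f'-g')\bigr],\\
\K(f)-\K(g)&=x^{-2d}\bigl[(A-B)+(\K(f')-\K(g'))\bigr].
\end{align*}
The factors $-fg$ and $x^{-2d}$ both have degree $-2d$, so it suffices to
compare the brackets. If $A\neq B$, both have degree $|A-B|\geq0$, because the
other summands lie in $\Ser$. If $A=B$, the first line gives
$-|f'-g'|=n-2d<n$, and the brackets have the same degree by the induction
hypothesis.
\eop

{\it Remark}\ \
No separate base case is needed. If $A=B$, then $f'-g'$ is a nonzero element of
$\Ser$, so $n-2d\geq1$, and this cannot happen for $n\leq2$. Finite expansions
need no special care either: a pair in which exactly one series is $0$ falls
under $|f|\neq|g|$.

\medskip
{\it Example}\ \
Over $\F_2$ take
$$f=\frac1{x+1}=1^\infty,\qquad
g=\frac1{x+1+x^{-2}}=(1110100)^\infty,$$
which first differ at position $4$. Here $A=B=x+1$, and the proof passes to
$f'=0$ and $g'=x^{-2}$. These have different degrees and first differ at
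position $2$. Accordingly, $\K(f)=11\,0^\infty$ and $\K(g)=11\,0100\,0^\infty$
first differ at position $2+2=4$.

\medskip
{\it History}\ \
Continued fractions of formal power series go back to Artin \cite{Art}. Their
relation to shift register synthesis \cite{Mas} was worked out by Welch and
Scholtz \cite{WS}, Dornstetter \cite{Dor} and Niederreiter \cite{N87}, among
others. For earlier work around the operator $\K$ see \cite{NV} and \cite{V04}.

The simplest earlier proof of Theorem 1 known to us is the one in \cite{V},
stated for finite fields. It works with $\K^{-1}$ and has five steps: the
determinant identity for convergents (Th.~1 there), their exact order of
approximation (Th.~2$(i)$), an ultrametric statement on four points (Prop.~3),
the effect of altering a single symbol (Lemma 4), and a passage to the limit
through infinitely many such alterations (Th.~5). The proof above uses none of
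these. It does not even need to know that a continued fraction converges, or
that $\K^{-1}$ exists.

The first of the two displayed identities in our proof is classical. It says
that the map $f\mapsto f'$ is a similarity on the set of series with a given
first partial denominator. This fact underlies the metric theory of these
continued fractions, in particular Niederreiter's description of the map as a
Bernoulli shift \cite{N88}. A version for several steps, expressed through
convergents, appears in Adamczewski and Bugeaud \cite[proof of Lemma 3]{AB}.
Kingsbery, Levin, Preygel and Silva \cite{KLPS} use local scaling in a similar
spirit to relate other non-archimedean maps isometrically to shifts. Our
contribution is to set the classical identity beside the recursion
(\ref{rec}), so that input and output can be compared directly.

\sect{III. Consequences over Finite Fields}

From now on $\F=\F_q$, and $\mu$ is the uniform product measure on
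$\F_q^\infty$. The results of this section are those of \cite{V}, and the
deductions follow the ideas given there. We include them to show that
Theorem~1 also supplies the inverse operator and the probabilistic model.

\subsect{A.\ Bijectivity and Equidistribution}

{\it Corollary $2$}\ \
{\it The operator $\K$ is a bijection of $\F_q^\infty$, its inverse is an
isometry, and it preserves $\mu$.}

\smallskip
\pf
By Theorem 1, two sequences agree in their first $n$ places if and only if
their images do. So $\K$ is injective, and it induces an injection $\K_n$ of
the finite set $\F_q^n$ into itself, which must be a permutation. Given
$c\in\F_q^\infty$, each word $\K_n^{-1}(c_1\dots c_n)$ is a prefix of the next.
These words therefore define a sequence $a$, and $\K(a)=c$. The inverse of a
bijective isometry is an isometry. Finally, the preimage of the cylinder set
with prefix $w\in\F_q^n$ is the cylinder set with prefix $\K_n^{-1}(w)$, and
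both have measure $q^{-n}$. Cylinder sets determine the measure.
\eop

\subsect{B.\ Jump Complexity}

Let $A_1,A_2,\dots$ be the partial denominators of $a$, and put $l_0=0$ and
$l_k=|A_1|+\dots+|A_k|$. The leading coefficient of $A_k$ stands at position
$l_{k-1}+l_k$ of $\K(a)$. As in \cite{V}, the {\it jump complexity} counts
these positions:
$$J_a(n)=\#\{k\geq1 : l_{k-1}+l_k\leq n\}.$$
They are the places where the linear complexity profile of $a$ increases
\cite{N87}.

We use Khinchin's Law of the Iterated Logarithm \cite[Ch.~VIII.5]{Fel}. If
$N(t)$ counts the successes in the first $t$ of a sequence of independent
trials with success probability $p\in(0,1)$, then almost surely
$(N(t)-pt)/\sqrt{2p(1-p)\,t\log\log t}$ has upper limit $1$ and lower
limit $-1$.

\medskip
{\it Corollary $3$}\ \ (\cite[Th.~25]{V})\ \
{\it For $\mu$--almost all $a\in\F_q^\infty$, the quotient
$$\Bigl(J_a(n)-\frac{q-1}{2q}\,n\Bigr)\Big/
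\sqrt{\frac{q-1}{q^2}\,n\log\log n}$$
has upper limit $1$ and lower limit $-1$ as $n\to\infty$.}

\smallskip
\pf
Let $\KD(a)$ be the concatenation of the first halves of the words $\pi(A_k)$,
padded with zeros if the expansion is finite. Its nonzero symbols stand exactly
at the positions $l_1,l_2,\dots$. Its $i$-th symbol is $\K(a)_{i+j}$, where $j$
is the last position before $i$ at which $\KD(a)$ is nonzero, and $j=0$ if
there is none. By induction on $t$, the event that $\KD(a)$ begins with a given
$w\in\F_q^t$ is thus the event that $\K(a)$ carries the symbols of $w$ at $t$
distinct positions determined by $w$. By Corollary 2 it has probability
$q^{-t}$. So the symbols of $\KD(a)$ are independent and uniform, and
$N(t)=\#\{k\geq1: l_k\leq t\}$ counts successes in $t$ independent trials with
$p=(q-1)/q$.

Since $2l_{k-1}\leq l_{k-1}+l_k\leq 2l_k$, we have
$$N(\lfloor n/2\rfloor)\leq J_a(n)\leq N(\lfloor n/2\rfloor)+1 .$$
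Now apply Khinchin's theorem with $t=\lfloor n/2\rfloor$.
\eop

\sect{IV. Conclusion}

Inverting two series of degree $-d$ raises the degree of their difference by
$2d$, and the encoding $\pi$ spends exactly $2d$ symbols on the resulting
partial denominator. One induction turns this agreement into the isometry
theorem for $\K$, over any field. Over finite fields, bijectivity and
equidistribution then follow by counting.

\begin{thebibliography}{99}

\bibitem{AB} B.~Adamczewski, Y.~Bugeaud,
{\it On the Littlewood conjecture in fields of power series},
arXiv:math/0511680, 2005.

\bibitem{Art} E.~Artin,
{\it Quadratische K\"orper im Gebiete der h\"oheren Kongruenzen I},
Math.\ Z.\ 19, 153--206, 1924.

\bibitem{Dor} J.~L.~Dornstetter,
{\it On the equivalence between Berlekamp's and Euclid's algorithms},
IEEE Trans.\ Inform.\ Theory 33, 428--431, 1987.

\bibitem{Fel} W.~Feller,
{\it An Introduction to Probability Theory and Its Applications}, Vol.~I,
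3rd ed., Wiley, 1968.

\bibitem{KLPS} J.~Kingsbery, A.~Levin, A.~Preygel, C.~E.~Silva,
{\it On measure-preserving ${\cal C}^1$ transformations of compact-open subsets
of non-archimedean local fields}, arXiv:0710.5562, 2007.

\bibitem{Mas} J.~L.~Massey,
{\it Shift-register synthesis and BCH decoding},
IEEE Trans.\ Inform.\ Theory 15, 122--127, 1969.

\bibitem{N87} H.~Niederreiter,
{\it Sequences with almost perfect linear complexity profile},
EUROCRYPT '87, LNCS 304, 37--51, Springer, 1988.

\bibitem{N88} H.~Niederreiter,
{\it The probabilistic theory of linear complexity},
EUROCRYPT '88, LNCS 330, 191--209, Springer, 1988.

\bibitem{NV} H.~Niederreiter, M.~Vielhaber,
{\it Simultaneous shifted continued fraction expansions in quadratic time},
AAECC 9, 125--138, 1998.

\bibitem{V04} M.~Vielhaber,
{\it A unified view on sequence complexity measures as isometries},
Proc.\ SETA 2004, Springer, 2005.

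\bibitem{V} M.~Vielhaber,
{\it Continued fraction expansion as isometry: The law of the iterated
logarithm for linear, jump, and $2$--adic complexity},
arXiv:cs/0511089, 2005.

\bibitem{WS} L.~R.~Welch, R.~A.~Scholtz,
{\it Continued fractions and Berlekamp's algorithm},
IEEE Trans.\ Inform.\ Theory 25, 19--27, 1979.

\end{thebibliography}

\end{document}
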